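# A short proof of a corrected limit theorem for the refined Weissman estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, El Methni and Girard stated an asymptotic normality theorem for a Weissman estimator built on two intermediate sequences, under a second-order condition with parameter $\rho<0$. This note derives the limit from one exact identity, a geometric series and Chebyshev's inequality. The argument also shows that the original statement needs a correction: its asymptotic mean can be wrong when the slowly varying part of the auxiliary function is not asymptotically constant. Under the original assumptions, a necessary and sufficient condition for the original conclusion is obtained. It always holds in the Hall-Welsh class. After one ratio in the assumptions is modified, the conclusion holds for every auxiliary function.

**Key words:** extreme quantile, Weissman estimator, second-order regular variation, asymptotic bias, elementary proof.

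**Mathematics Subject Classification:** 60G70, 62G32, 62G20.

## 1 Introduction

Quantiles beyond the range of a sample can only be estimated by extrapolation. For heavy tails, Weissman's method [9] multiplies a high order statistic by a power whose exponent estimates the tail-index, usually through the Hill estimator [8]. Allouche, El Methni and Girard [1] observed that, if these two ingredients use different numbers of observations, the extrapolation bias can offset the bias of the exponent. The idea has since been carried over to Weibull tails [5]. Its theoretical basis is [1, Theorem 1].

The proof in [1] adapts that of [6, Theorem 4.3.8]. It writes the relative error in terms of four auxiliary quantities. It then imports a uniform second-order inequality [6, Theorem 2.3.9] and the central limit theorem for intermediate order statistics [6, Theorem 2.2.1]. For a single intermediate sequence, a compact argument is given in [4, Theorem 3.2]. It already isolates the extrapolation bias found below, but relies on the same two kinds of results. Working on the logarithmic scale is also classical, see for instance [3, Corollary 3.6].

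The proof given here needs neither imported result. The logarithm of the tail quantile function is written as an affine function of $\log t$ plus a remainder, whose size is found by summing a geometric series. The estimation error is then given by an exact identity, in which the order statistic is controlled by its variance alone. The only outside tools are dominated convergence, the Beta law of uniform order statistics, Chebyshev's inequality and Slutsky's lemma.

One qualification is necessary: **as printed, [1, Theorem 1] is false in general**, so it cannot be proved word for word. A ratio of slowly varying functions, which need not tend to one, is dropped in the last step of its proof. The conclusion is established here in every case where it is true, including the whole Hall-Welsh class [7], for which the bias reduction of [1] is designed.

Section 2 contains the results and two counterexamples, and Section 3 concludes. All proofs are in the Appendix.

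## 2 The refined Weissman estimator

### 2.1 Statistical framework

Consider independent observations $X_1,\dots,X_n$ with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. The tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$, $t>1$, is assumed to be eventually positive and to satisfy the second-order condition

$$\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(ty)}{U(t)}-y^\gamma\right)=y^\gamma\,\frac{y^\rho-1}{\rho},\qquad y>0. \tag{1}$$

Here $\gamma>0$, $\rho<0$, and $A$ has constant sign and tends to zero. Write $|A(t)|=t^\rho\ell(t)$. The Hall-Welsh class corresponds to $\ell$ having a finite positive limit.

Throughout, $k_n'\le k_n$ are intermediate sequences, that is, integers with $k_n'\to\infty$ and $k_n/n\to0$, and $\alpha_n\in(0,1)$ tends to zero. Given an estimator $\hat\gamma_n(k_n')$ of $\gamma$, the quantile $q(\alpha_n)=U(1/\alpha_n)$ is estimated by

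$$\hat q_n=X_{n-k_n,n}\,d_n^{\hat\gamma_n(k_n')},\qquad d_n=\frac{k_n}{n\alpha_n}. \tag{2}$$

The two normalized errors are denoted by

$$G_n=\sqrt{k_n'}\,\big(\hat\gamma_n(k_n')-\gamma\big),\qquad Z_n=\frac{\sqrt{k_n'}}{\log d_n}\left(\frac{\hat q_n}{q(\alpha_n)}-1\right).$$

In this framework, the assumptions of [1, Theorem 1] are:

- **(A1)** $\sqrt{k_n'}\,A(n/k_n')\to\lambda\in\mathbb R$;
- **(A2)** $G_n\xrightarrow{d}\mathcal N(\lambda\mu,\sigma^2)$, with $\mu,\sigma>0$;
- **(A3)** $d_n\to\infty$ and $(\log d_n)/\sqrt{k_n'}\to0$;
- **(A4)** $(k_n'/k_n)^\rho/\log d_n\to c\ge0$.

The conclusion stated there is

$$Z_n\xrightarrow{d}\mathcal N\big(\lambda(\mu+c/\rho),\sigma^2\big). \tag{3}$$

### 2.2 Asymptotic analysis

The extrapolation bias is governed by the deterministic sequence

$$b_n=\frac{\sqrt{k_n'}\,A(n/k_n)}{\log d_n}.$$

The main result requires neither (A1) nor (A4).

**Theorem 1.** *Suppose that (1) and (A3) hold, and that $G_n\xrightarrow{d}\mathcal N(m,\sigma^2)$ for some $m\in\mathbb R$ and $\sigma>0$. Then*

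$$Z_n=G_n+b_n/\rho+o_P(1+|b_n|). \tag{4}$$

*Consequently, $Z_n$ converges in distribution if and only if $b_n$ has a finite limit $b$. In that case, $Z_n\xrightarrow{d}\mathcal N(m+b/\rho,\sigma^2)$.*

The link with (A1) and (A4) is the factorization

$$b_n=\sqrt{k_n'}\,A(n/k_n')\times\frac{(k_n'/k_n)^\rho}{\log d_n}\times\frac{\ell(n/k_n)}{\ell(n/k_n')}. \tag{5}$$

The last factor appears in [1, Equation (26)] and is then treated as if it tended to one. Slow variation does not ensure this when $k_n/k_n'\to\infty$, which happens whenever $c>0$. The natural repair is to replace (A4) by

- **(A4′)** $\dfrac{A(n/k_n)}{A(n/k_n')\log d_n}\to c\ge0$.

**Corollary 1.** *Suppose that (1) and (A1)–(A3) hold.*

(i) *Under (A4′), convergence (3) holds, whatever the function $\ell$.*

(ii) *Under (A4), convergence (3) holds if and only if $b_n\to\lambda c$.*

(iii) *Under (A4), convergence (3) holds whenever $\ell(n/k_n)/\ell(n/k_n')\to1$. This covers the Hall-Welsh class, and also the case $k_n'=k_n$ with arbitrary $\ell$.*

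Part (ii) has exactly the assumptions of [1, Theorem 1], so no true instance of that statement is lost. The bias reduction is recovered as well. Under (A1)–(A3) with $\lambda\ne0$, Theorem 1 gives a centered limit if and only if

$$A(n/k_n)/A(n/k_n')\sim-\rho\mu\log d_n.$$

In the Hall-Welsh class this reads $k_n'\sim k_n(-\rho\mu\log d_n)^{1/\rho}$, in agreement with the choice made in [1].

All the analysis needed for Theorem 1 is contained in the next lemma.

**Lemma 1.** *Under (1), there is a constant $C$ such that $r(t)=\log U(t)-\gamma\log t-C$ has the following properties.*

(i) *As $t\to\infty$, $r(t)\sim A(t)/\rho$, and $r(ty)/r(t)\to y^\rho$ for each $y>0$.*

(ii) *The ratio $r(ty)/r(t)$ tends to $1$ as $(t,y)\to(\infty,1)$, and to $0$ as $(t,y)\to(\infty,\infty)$.*

These facts are known. For (i), see [6, Theorem B.2.2]. Part (ii) follows from (i) and Potter's bounds [2, Theorem 1.5.6]. Both parts are nevertheless proved in full, so that no work is left to a citation. The two devices used are also classical in regular variation: summation along a geometric progression, and a variant of the measure-theoretic proofs of the uniform convergence theorem. See [2, Chapter 3 and Section 1.2].

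### 2.3 Examples

In both examples, $\gamma=1$, $\rho=-1$, and $\hat\gamma_n(k_n')$ is the Hill estimator

$$\frac1{k_n'}\sum_{i=1}^{k_n'}\log\frac{X_{n-i+1,n}}{X_{n-k_n',n}}.$$

Under (1) and (A1), it satisfies $G_n\xrightarrow{d}\mathcal N(\lambda/(1-\rho),\gamma^2)$, see [6, Theorem 3.2.5]. Thus (A2) holds with $\mu=1/2$ and $\sigma=1$. This result is used only for the examples. Sequences are defined for large $n$.

**A logarithmic factor.** Take the distribution NHW$(1,-1)$ of [1, Section 3.1], for which $U(t)=t\exp\{(\log t)/(2t)\}$, and let

$$k_n'=\big\lfloor(6n/\log n)^{2/3}\big\rfloor,\qquad k_n=\lfloor n^{5/6}\rfloor,\qquad \alpha_n=\frac{k_n}{n}\,e^{-k_n/k_n'}.$$

**The usual level $\alpha_n=1/n$.** Let $\ell(t)=\exp(\log t/\log\log t)$. Set $U(t)=t\exp\{-\ell(t)/t\}$ beyond a large threshold, and extend $U$ continuously by a constant below it. Let $s_n\to\infty$ solve $s_n^3=n\,\ell(s_n)^2$, and let

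$$k_n'=\lfloor n/s_n\rfloor,\qquad k_n=\lfloor k_n'\log n\rfloor,\qquad \alpha_n=1/n.$$

**Proposition 1.** *Both examples satisfy (1) and (A1)–(A4), and (3) fails in both.*

(i) *In the first, $Z_n\xrightarrow{d}\mathcal N(0,1)$, whereas (3) gives the mean $1/2$.*

(ii) *In the second, $Z_n\xrightarrow{d}\mathcal N(1/2-3/(2e),1)$, whereas (3) gives the mean $-1$.*

## 3 Conclusion

Under the assumptions of Theorem 1, the normalized error of the refined Weissman estimator is, to first order, that of the tail-index estimator shifted by $b_n/\rho$. Proving this requires neither a uniform second-order inequality nor the limit law of the order statistic. In the Hall-Welsh class, the shift is the one announced in [1]. Outside this class, the two intermediate sequences should in general be balanced through the function $A$ itself, since its index $\rho$ does not determine the bias.

## Appendix: proofs

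**Proof of Theorem 1.** The statement depends only on the law of the sample. One may therefore take $X_i=U(1/V_i)$, where the $V_i$ are independent and uniform on $(0,1)$. Put $t_n=n/k_n$ and $W_n=t_nV_{k_n+1,n}$, so that

$$X_{n-k_n,n}=U(t_n/W_n),\qquad q(\alpha_n)=U(t_nd_n).$$

Since $V_{k_n+1,n}$ has the Beta$(k_n+1,n-k_n)$ law, $|\mathbb E W_n-1|\le1/k_n$ and $\operatorname{Var}W_n\le2/k_n$. Chebyshev's inequality gives $W_n=1+O_P(k_n^{-1/2})$.

Now substitute $\log U(t)=C+\gamma\log t+r(t)$ in (2). With probability tending to one,

$$\log\frac{\hat q_n}{q(\alpha_n)}=\frac{\log d_n}{\sqrt{k_n'}}\,G_n-\gamma\log W_n+\big\{r(t_n/W_n)-r(t_nd_n)\big\}. \tag{6}$$

By Lemma 1, the term in braces equals $(1+o_P(1))A(t_n)/\rho$. All three terms on the right tend to zero in probability, so $\hat q_n/q(\alpha_n)-1$ equals the right-hand side times $1+o_P(1)$. Multiply by $\sqrt{k_n'}/\log d_n$. Since $k_n'\le k_n$, the middle term becomes $O_P(1/\log d_n)=o_P(1)$, and (4) follows.

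Along a subsequence where $b_n\to b\in\mathbb R$, Slutsky's lemma gives the limit $\mathcal N(m+b/\rho,\sigma^2)$, and different values of $b$ give different limits. Along a subsequence where $|b_n|\to\infty$, one has $|Z_n|\to\infty$ in probability. This proves the equivalence. ■

**Proof of Corollary 1.** Theorem 1 with $m=\lambda\mu$ shows that (3) is equivalent to $b_n\to\lambda c$, which gives (ii). This limit follows from (A1) and (A4′) in case (i), and from (5) in case (iii). ■

**Proof of Lemma 1.** **(i)** Let $g(t)=\log U(t)-\gamma\log t$. Since $A(t)\to0$, condition (1) is equivalent to

$$g(ty)-g(t)=A(t)\left(\frac{y^\rho-1}{\rho}+o(1)\right)\quad\text{for each fixed }y>0. \tag{7}$$

Put $D(t)=g(2t)-g(t)$. Taking $y=2$ and $y=4$ gives $D(2t)/D(t)\to2^\rho<1$. Hence, as $t\to\infty$, the ratios of consecutive terms of $\sum_{j\ge0}D(2^jt)$ tend to $2^\rho$ uniformly in $j$. By comparison with geometric series, the sum converges for large $t$, and

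$$\sum_{j\ge0}D(2^jt)\sim\frac{D(t)}{1-2^\rho}\sim-\frac{A(t)}{\rho}.$$

The sum telescopes to $C-g(t)$, where $C=\lim_j g(2^jt)$. This limit does not depend on $t$, because $g(2^jt)-g(2^j)\to0$ by (7). Thus $r=g-C\sim A/\rho$. Dividing (7) by $r(t)$ gives $r(ty)/r(t)\to y^\rho$.

**(ii)** For large $x$, let $h(x)=\log|r(e^x)|-\rho x$, which is measurable because $U$ is monotone. Put $\delta(x,z)=\min(1,|h(x)-h(z)|)$. By (i) and dominated convergence,

$$I(x):=\int_{-2}^2\delta(x,x+v)\,dv\to0\quad\text{as }x\to\infty.$$

If $|x-x'|\le1$, integrating $\delta(x,x')\le\delta(x,z)+\delta(x',z)$ over $z\in[x,x+1]$ gives $\delta(x,x')\le I(x)+I(x')$. So, for any $\varepsilon\in(0,1)$, the oscillation of $h$ is at most $\varepsilon$ on every unit interval far enough to the right. Adding these bounds between $\log t$ and $\log(ty)$ yields

$$\left|\log\frac{r(ty)}{r(t)}-\rho\log y\right|\le\varepsilon\,(1+|\log y|)$$

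whenever $t$ and $ty$ are large enough. The first limit follows since $\varepsilon$ is arbitrary, and the second by taking $\varepsilon<-\rho$. ■

**Proof of Proposition 1.** **(i)** The function $U$ is increasing and $g(t)=(\log t)/(2t)$. Thus (7) holds with $\rho=-1$ and $A(t)=-(\log t)/(2t)$. Since $\log d_n=k_n/k_n'\to\infty$, (A4) holds with $c=1$. From $(k_n')^{3/2}\sim6n/\log n$, one gets $(\log d_n)/\sqrt{k_n'}\sim n^{-1/6}(\log n)/6\to0$, which gives (A3). Moreover,

$$\sqrt{k_n'}\,A(n/k_n')=-\frac{(k_n')^{3/2}}{2n}\log\frac n{k_n'}\to-1,\qquad b_n=-\frac{(k_n')^{3/2}}{2n}\log\frac n{k_n}\to-\frac12.$$

So $\lambda=-1$ and $b=-1/2$. Theorem 1 gives the mean $\lambda\mu+b/\rho=0$, while $\lambda(\mu+c/\rho)=1/2$.

**(ii)** Write $\log\ell(t)=\varphi(\log t)$, where $\varphi(x)=x/\log x$ and $\varphi'(x)\sim1/\log x\to0$. Then $\ell$ is slowly varying and $A(t)=\ell(t)/t$ eventually decreases to zero. Hence $U$ is nondecreasing, and $g=-A$ satisfies (7) with $\rho=-1$.

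Since $\ell$ is continuous and $\ell(s)=s^{o(1)}$, the sequence $s_n$ exists and equals $n^{1/3+o(1)}$. Its definition gives

$$\sqrt{k_n'}\,A(n/k_n')\sim\sqrt n\,s_n^{-3/2}\ell(s_n)=1,$$

so $\lambda=1$. Next, $\log d_n=\log k_n\sim(2/3)\log n$ and $k_n/k_n'\sim\log n$. This gives (A3), and (A4) with $c=3/2$. By the mean value theorem, for some $\xi_n\sim(\log n)/3$,

$$\log\frac{\ell(n/k_n)}{\ell(n/k_n')}=-\varphi'(\xi_n)\log\frac{k_n}{k_n'}\to-1.$$

By (5), $b_n\to3/(2e)$. Theorem 1 gives the mean $1/2-3/(2e)$, while $\lambda(\mu+c/\rho)=-1$. ■
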